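# EXACT MINIMAX PREDICTION RISK FOR ABEL'S EQUATION WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Running head: Abel's Equation Without Smoothness.

AMS 2020 subject classifications. Primary 62G05, 62C20; secondary 45E10, 41A46, 60G15.

Key words and phrases. Abel's equation, method of regularization, minimax lower bound, Wicksell's problem, nonnegative least squares, multiplicative chaos.

## SUMMARY

The convergence rates of Nychka and Cox for regularized solutions of Abel's equation require a Sobolev bound on the solution. We find the best possible prediction risk when the solution is only known to be a positive measure of mass at most $M$. For $n$ bin averages with independent Gaussian errors of variance $ns$, the minimax mean squared error is asymptotic to $M\sqrt{2s}\,\log(n\sqrt s/M)$, provided $1\ll M/\sqrt s\ll n$. Constrained least squares attains this constant. When $M$ and the error variance are fixed, no linear estimator is uniformly consistent. In the Poisson model of stereology, with $M=1$ and a slice of area $b\to\infty$, the minimax Kullback–Leibler risk for the intensity of cross sections is asymptotic to $\kappa\log b/\sqrt{8b}$, where $\kappa$ is given by a variational formula. Both constants come from the critical point of Gaussian multiplicative chaos.

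## 1. Introduction.

For a finite measure $\mu$ on $[0,1]$, Abel's operator is

$$(K\mu)(u)=\int k_v(u)\,d\mu(v),\qquad k_v(u)=(v-u)^{-1/2}\,\mathbf 1_{[0,v)}(u).\tag{1.1}$$

We write $Kg$ when $\mu$ has density $g$. In stereology, $\mu$ describes the equatorial areas of spheres in a medium, and $K\mu$ is the intensity of the areas seen in a planar slice.

Nychka and Cox (1989) studied method of regularization (MOR) estimators of $g$ from discrete data, including histograms of cross sections. We follow the numbering of their preprint. Their Theorem 1.1 bounds the prediction error $E\|K(\hat g-g)\|^2_{L_2}$ by a multiple of $s^{4t/(4t+1)}$. Here $s$ is the noise level, and $g$ lies in a ball of $W_2^{2t}$ with boundary conditions, for $t=\frac12$ or $1$.

On Sobolev balls the limits of improvement are understood. For order $\beta>0$, the minimax prediction rate in white noise is $s^{(2\beta+1)/(2\beta+2)}$, by the theory of ellipsoids (Pinsker, 1980). Estimation of the size distribution itself, under global or local smoothness conditions, is treated by Johnstone and Silverman (1991), Groeneboom and Jongbloed (1995), and Golubev and Levit (1998).

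Our question is how far the smoothness hypothesis can be weakened. Stereology supplies only positivity and finite mass. Letting $\beta\downarrow0$ suggests that these might suffice for the rate $s^{1/2}$. The same exponent appears on putting $k=\frac12$ in the squared Hellinger rate of Gao and Wellner (2009) for bounded $k$-monotone densities. We show that a full logarithm is lost, and we find the constant in front of it.

Let $\mathcal M(M)$ be the set of positive measures on $[0,1]$ with mass at most $M$. Let $\mathcal Y_n$ be $\mathbb R^n$ with inner product $n^{-1}y'z$. We identify it with the functions in $L_2[0,1]$ that are constant on each bin $[(i-1)/n,i/n)$. The vectors of bin averages of $K\mu$ and $k_v$ are denoted by $K_n\mu$ and $k_{nv}$. Averages are needed because the mass of $\mu$ does not control point values of $K\mu$. The letter $C$ denotes an absolute constant that may change from line to line.

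Two observational models are considered.

**I.** *The data are $y=K_n\mu+\varepsilon$, where $\varepsilon_1,\dots,\varepsilon_n$ are independent $N(0,ns)$. Thus $E\langle\varepsilon,z\rangle^2_{\mathcal Y_n}=s\|z\|^2_{\mathcal Y_n}$.*

**II.** *The data are a Poisson process on $[0,1]$ with intensity $bK\mu$. The loss for estimating $h=K\mu$ by $\hat h\ge0$ is*
$$D(h,\hat h)=\int_0^1\{h\log(h/\hat h)-h+\hat h\}.$$

**Theorem 1.1.** *In Model I, put $m=M/\sqrt s$ and $L=\log(n/m)$.*

(a) *As $m\to\infty$ and $L\to\infty$,*
$$\inf_{\hat h}\sup_{\mu\in\mathcal M(M)}E\|\hat h-K_n\mu\|^2_{\mathcal Y_n}=(\sqrt2+o(1))\,M\sqrt s\,L.\tag{1.2}$$

(b) *Let $\hat\mu$ minimize $\|y-K_n\nu\|_{\mathcal Y_n}$ over $\nu\in\mathcal M(M)$. If $m\ge1$ and $L\ge1$, then for all $\mu\in\mathcal M(M)$,*
$$E\|K_n(\hat\mu-\mu)\|^2_{\mathcal Y_n}\le M\sqrt s\,(\sqrt2\,L+C\sqrt L).$$

(c) *For every nonrandom $n\times n$ matrix $G$,*
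$$\sup_{\mu\in\mathcal M(M)}E\|Gy-K_n\mu\|^2_{\mathcal Y_n}\ge\frac{nsM^2}{ns+M^2}.$$

For Model II, define

$$\Phi(g)=\int_{\{g>0\}}\frac{g}{\sqrt{Kg}},\qquad\kappa=\sup\Phi(g),\tag{1.3}$$

where the supremum is over bounded probability densities on $[0,1]$. Since $(Kg)(u)\ge\int_u^1g$, we have $\kappa\le2$. The density $2(1-v)$ gives $\kappa\ge\sqrt{24}/5$.

**Theorem 1.2.** *In Model II, as $b\to\infty$,*
$$\inf_{\hat h}\sup_{\mu\in\mathcal M(1)}E\,D(K\mu,\hat h)=(\kappa+o(1))\frac{\log b}{\sqrt{8b}}.\tag{1.4}$$

**Corollary 1.3.** *If $D$ is replaced in (1.4) by $\int(\hat h^{1/2}-h^{1/2})^2$, the minimax risk lies between $(\kappa/2+o(1))\log b/\sqrt{8b}$ and $(\kappa+o(1))\log b/\sqrt{8b}$.*

**Remarks.** Take $M=1$ and errors of unit variance in Model I. The minimax risk is then asymptotic to $\log n/\sqrt{2n}$, and it is attained without a smoothing parameter. In contrast, every MOR estimator with a nonrandom quadratic penalty and smoothing parameter has maximum risk at least $\frac12$. Part (c) does not cover smoothing parameters chosen from the data.

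The suprema in Theorem 1.1 are unchanged if $\mu$ must have a density in $C_c^\infty(0,1)$. Such measures give a dense set of mean vectors, and risks are lower semicontinuous in the mean by Fatou's lemma. The lower bounds therefore hold inside the parameter space of Nychka and Cox, once their norm bound is replaced by positivity and a bound on the mass.

The closest results known to us concern convex hulls. Donoho and Johnstone (1994) obtained exact constants for $\ell_1$ balls with orthogonal design. For atoms at the bin edges, the general upper bound of Bellec (2019) is of order at most $M(sL\log n)^{1/2}$. This has the order of (1.2) when $L\asymp\log n$, but it does not give the constant. His matching lower bound on Gaussian width needs a restricted isometry property. That property fails here, since neighboring vectors $k_{nv}$ have correlation tending to one. The masses that $\mu$ gives to dyadic intervals form a flow on a tree, and rates for denoising such flows are studied by Chatterjee and Lafferty (2018) and Wang (2026). To our knowledge the constant in (1.2), and both the rate and the constant in (1.4), are new.

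The source of the constant $\sqrt2$ is that $\langle k_v,k_w\rangle$ behaves like $\log(1/|v-w|)$. The likelihood ratio for an atom of mass $\theta\sqrt s$ at a random position is therefore a multiplicative chaos, with critical value $\theta=\sqrt2$ (Kahane, 1985). Arias-Castro, Candès, Helgason and Zeitouni (2008) found the corresponding threshold for detecting a path in a tree. We show that a measure composed of many barely subcritical atoms is asymptotically least favorable among all measures.

Section 2 gives a lower bound for one atom that applies to both models. Theorem 1.1 is proved in Section 3. Section 4 contains the approximation theorem behind the upper bound in (1.4), and Section 5 treats stereology.

## 2. A lower bound for one atom.

An observation of a function $h$ with *exposure* $T$ will mean either $h$ plus Gaussian white noise of variance $1/T$, or a Poisson process of intensity $Th$. For $A\subseteq[0,1]$, let $D_A(h,h')$ be $\frac12\int_A(h-h')^2$ in the first case and $\int_A\{h\log(h/h')-h+h'\}$ in the second.

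In both cases, $TD_A$ is the Kullback–Leibler divergence between the laws of the data on $A$, and data on disjoint sets are independent. By sufficiency, two independent observations are equivalent to one whose exposure is the sum of theirs.

**Assumption A.** *$J=[x,x+\ell]\subseteq[0,1]$ and $0<\delta\le\ell/8$. The set $W$ consists of the points $x+i\delta$, $i$ an integer, in $[x+\ell/2,x+\ell]$. For $w\in W$, the function $\psi_w$ vanishes on $[w,1]$, satisfies $0\le\psi_w\le2\delta^{-1/2}$, and obeys*
$$(w-u+\delta)^{-1/2}\le\psi_w(u)\le(w-u-\delta)^{-1/2},\qquad0\le u<w-\delta.$$

In this section $L=\log(\ell/\delta)$. Assumption A gives $\psi_w(u)\le C(w-u+\delta)^{-1/2}$ for $u<w$. For $u<x$ it gives $|\psi_w(u)-\psi_{w'}(u)|\le C\ell(x-u+\ell)^{-3/2}$. By integration, for $\delta\le r\le\ell$,

$$\Big|\int_J\psi_w^2-L\Big|\le C,\qquad\int_{J\cap[0,w-r)}\psi_w^2\le\log\frac\ell r+C,\qquad\int_0^x(\psi_w-\psi_{w'})^2\le C.\tag{2.1}$$

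**Assumption B.** *$V$ is uniform on $W$, and $h=h_0+a\psi_V$ is observed on $[0,1]$ with exposure $T$. Here $h_0$ and $a>0$ are known. Put $\rho=1$ in the Gaussian case and $\rho=h_0$ in the Poisson case. For some $\theta$, $B$ and $\eta\in(0,1]$,*
$$\theta^2\le Ta^2/\rho\le2/(1+\eta)\ \text{ on }J,\qquad Ta^2/\rho\le B\ \text{ on }[0,x].$$
*In the Poisson case, $a\psi_w\le\zeta h_0$ on $J$ for all $w$, where $\zeta\le1$. In the Gaussian case put $\zeta=0$.*

Consider first an observation on $J$ with the larger exposure $T'=(1+\eta)T$. Let $\Lambda_w^A$ be the likelihood ratio of $h_0+a\psi_w$ to $h_0$, based on the data in $A\subseteq J$. Put $\bar\Lambda=|W|^{-1}\sum_w\Lambda_w^J$. The next proof adapts the spine argument for branching random walks and chaos (Lyons, 1997; Berestycki, 2017).

**Lemma 2.1.** *Under A and B, if the data are drawn from $h$, then $E\log\bar\Lambda\le C\sqrt L$.*

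*Proof.* Condition on $V=v$. Put $\phi_w=(T'/\rho)^{1/2}a\psi_w$, so that $\phi_w\le\sqrt2\,\psi_w$ on $J$. Then

$$E\Lambda_w^A=\exp\int_A\phi_v\phi_w,\qquad E\log\Lambda_v^A\le\tfrac12\int_A\phi_v^2,\qquad\operatorname{Var}\log\Lambda_v^A\le\int_A\phi_v^2.\tag{2.2}$$

These are equalities in the Gaussian case. In the Poisson case they follow from Campbell's formulas and the following inequalities, applied with $z=a\psi_v/h_0\ge0$:

$$\tfrac12z^2(1-z)\le(1+z)\log(1+z)-z\le\tfrac12z^2,\qquad(1+z)\log^2(1+z)\le z^2.\tag{2.3}$$

Partition $W$ into $S_0=\{v\}$ and
$$S_j=\{w\in W:2^{j-1}\delta\le|w-v|<2^j\delta\},\qquad1\le j\le\log_2(\ell/\delta).$$
Then $|S_j|\le2^j$. Let $A_j=J\cap[0,v-2^j\delta)$.

For $w\in S_j$ we have $\int_{J\setminus A_j}\psi_v\psi_w\le C$. Indeed, the product is supported on an interval of length at most $2^j\delta$ that ends at $\min(v,w)$. On it, one factor is at most $C(2^j\delta)^{-1/2}$, and the other has integral at most $C(2^j\delta)^{1/2}$. Independence and (2.2) now give

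$$E\big[\Lambda_w^J/\Lambda_v^{A_j}\big]=E\big[\Lambda_w^{A_j}/\Lambda_v^{A_j}\big]\,E\Lambda_w^{J\setminus A_j}\le C,\tag{2.4}$$

since the first factor equals one. Next,
$$\bar\Lambda\le\Big(\max_j\frac{2^j\Lambda_v^{A_j}}{|W|}\Big)\Big(\sum_j2^{-j}\sum_{w\in S_j}\frac{\Lambda_w^J}{\Lambda_v^{A_j}}\Big).$$
By (2.4) and Jensen's inequality, the logarithm of the second factor has mean at most $\log(CL)$.

For the first factor, (2.1), (2.2) and $|W|\ge\ell/(4\delta)$ show that $E\log(2^j\Lambda_v^{A_j}/|W|)\le C$ for each $j$. The sets $A_j$ are nested. The centered variables $\log\Lambda_v^{A_j}$ are therefore partial sums of independent terms, with total variance at most $CL$. By Doob's inequality, their maximum has mean at most $C\sqrt L$. Q.E.D.

**Theorem 2.1.** *Under A and B, every estimator $\hat h$ satisfies*
$$T\,E\,D_J(h,\hat h)\ge\tfrac12(1-\zeta)\theta^2L-C(\sqrt L+B)/\eta.$$

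*Proof.* Put $\bar D=T\,E\,D_J(h,h_0)$. By (2.1) and (2.3), $\bar D\ge\frac12(1-\zeta)\theta^2L-C$.

Let $Y$ be the data. Let $Y'$ be a further observation on $J$ with exposure $\eta T$, independent of $Y$ given $V$. Write $\mathcal I$ for mutual information. Among laws for $Y'$ that depend only on $Y$, the conditional law of $Y'$ given $Y$ has the least expected divergence from the true law. Hence

$$\eta T\,E\,D_J(h,\hat h)\ge\mathcal I(V;Y'\mid Y)=\mathcal I(V;Y,Y')-\mathcal I(V;Y).\tag{2.5}$$

Discarding the data outside $J$ and using Lemma 2.1,
$$\mathcal I(V;Y,Y')\ge E\log(\Lambda_V^J/\bar\Lambda)\ge(1+\eta)\bar D-C\sqrt L.$$

Also, $\mathcal I(V;Y)\le T\,E\,D_{[0,1]}(h,h^*)$ for any fixed $h^*$. Take $h^*=h_0+a\psi_w\mathbf 1_{[0,x)}$ for some $w\in W$. The interval $J$ contributes $\bar D$, and points to its right contribute nothing. On $[0,x)$ the integrand is at most $a^2(\psi_V-\psi_w)^2/\rho$. Thus (2.1) gives $\mathcal I(V;Y)\le\bar D+CB$. Substitute both bounds in (2.5) and divide by $\eta$. Q.E.D.

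## 3. Gaussian errors.

This section proves Theorem 1.1. The upper bound in (a) follows from (b).

*Proof of the lower bound in* (a). Fix $\theta\in(1,\sqrt2)$, and put $a=\theta\sqrt s$, $N=\lfloor m/\theta\rfloor$ and $\delta=1/n$. Take $N$ consecutive blocks of $\lfloor n/N\rfloor$ bins. In each block, independently, place an atom of mass $a$ at a uniformly chosen bin edge in the right half. This defines a prior on $\mathcal M(M)$.

The vector $y$ has the law of the bin averages of a white noise observation of the step function $K_n\mu$, with exposure $1/s$. Fix a block $J$ and condition on all the other atoms. Assumptions A and B then hold with $\psi_w=k_{nw}$, $\eta=2/\theta^2-1$ and $B=2$. Since $\log\lfloor n/N\rfloor=L+O(1)$, Theorem 2.1 gives
$$E\int_J(\hat h-K_n\mu)^2\ge(1-o(1))\,s\theta^2L.$$
Summing over the blocks bounds the Bayes risk below by $(1-o(1))\theta M\sqrt s\,L$. Let $\theta\uparrow\sqrt2$. Q.E.D.

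For (b) we use two facts about a standard Gaussian vector $Z$ in a Euclidean space. First, for countably many vectors $\xi_i$ and numbers $c_i\ge0$,

$$P(|\langle Z,\xi_i\rangle|\le c_i\text{ for all }i)\ge\prod_iP(|\langle Z,\xi_i\rangle|\le c_i)\tag{3.1}$$

(Šidák, 1967). Second, for every closed set $A$,

$$E\exp\{\operatorname{dist}(Z,A)^2/4\}\le1/P(Z\in A)\tag{3.2}$$

(Maurey, 1991). The device of projecting out a subspace to shorten correlated regressors is taken from Dalalyan, Hebiri and Lederer (2017).

*Proof of* (b). By scaling, take $s=1$ and $M=m$, so that $\varepsilon$ is standard Gaussian in $\mathcal Y_n$. Group the bins from the left into blocks of $\beta=\lceil n/m\rceil$ bins, the last block possibly shorter. Let $\Pi$ be the orthogonal projection onto functions constant on blocks. Its rank is at most $m+1$. Put $\chi_v=(I-\Pi)k_{nv}$. We claim that

$$\|\chi_v\|^2\le L+C,\qquad\|\chi_v-\chi_w\|\le4(n|v-w|)^{1/2}.\tag{3.3}$$

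The block containing $v$ and the preceding block contribute at most $8+\sum_{i\le2\beta}1/i\le L+C$ to $\|k_{nv}\|^2$, and hence to $\|\chi_v\|^2$. On the $i$th block further left, the oscillation of $k_v$ is at most $(n/\beta)^{1/2}i^{-3/2}$. That block contributes at most $i^{-3}$ to $\|\chi_v\|^2$. This proves the first bound. The second follows from $\|k_{nv}-k_{nw}\|\le\sqrt n\,\|k_v-k_w\|_{L_1}$ and $\|k_v-k_w\|_{L_1}\le4|v-w|^{1/2}$.

Call $\chi_{i/n}$, $0\le i\le n$, the vectors of level $0$. For $j\ge1$, the vectors of level $j$ are the differences $\chi_v-\chi_w$ at consecutive multiples $v,w$ of $2^{-j}/n$. Let $A$ be the set of $z\in\mathcal Y_n$ such that
$$|\langle z,\xi\rangle|\le\|\xi\|\{2(L+2j)\}^{1/2}$$
for every $j\ge0$ and every $\xi$ of level $j$. This set is closed, convex and symmetric. By (3.3) and binary expansion of $nv$,

$$\sup_v|\langle z,\chi_v\rangle|\le\tau:=\sqrt2\,L+C\sqrt L,\qquad z\in A.\tag{3.4}$$

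There are at most $2^{j+1}n$ constraints of level $j$, and $\varepsilon$ violates each with probability at most $e^{-L-2j}\le e^{-1}$. Since $ne^{-L}=m$, (3.1) gives $P(\varepsilon\in A)\ge e^{-Cm}$.

Let $\varepsilon^*$ be the point of $A$ nearest to $\varepsilon$. By (3.2) and Jensen's inequality, $E\|\varepsilon-\varepsilon^*\|^2\le Cm$. By symmetry, $E\varepsilon^*=0$.

Put $\Delta=K_n(\hat\mu-\mu)$. The fit $K_n\hat\mu$ is the projection of $y$ onto a compact convex set containing $K_n\mu$. Therefore
$$\|\Delta\|^2\le\langle\varepsilon,\Delta\rangle=\langle\Pi\varepsilon+(I-\Pi)(\varepsilon-\varepsilon^*),\Delta\rangle+\int\langle\varepsilon^*,\chi_v\rangle\,d\hat\mu(v)-\int\langle\varepsilon^*,\chi_v\rangle\,d\mu(v).$$
The second term on the right is at most $\tau m$ by (3.4), and the third has mean zero. Thus $R=E\|\Delta\|^2$ satisfies $R\le C(mR)^{1/2}+\tau m$. It follows that $R^{1/2}\le(\tau m)^{1/2}+Cm^{1/2}$, which proves (b). Q.E.D.

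*Proof of* (c). Let $t_i=\sqrt{i+1}-\sqrt i$, and let $U$ be the upper triangular matrix with $U_{ij}=t_{j-i}$ for $i\le j$. The $j$th column of $2\sqrt n\,U$ is $k_{n,j/n}$.

The sequence $t_i$ is convex and decreases to zero, so the matrix $(t_{|i-j|})$ is positive semidefinite by Pólya's criterion. Since $U+U'=I+(t_{|i-j|})$, all singular values of $U$ are at least $\frac12$.

Average the risk of $Gy$ over the $n$ measures that put mass $M$ at a point $j/n$. With $\|\cdot\|_F$ the Frobenius norm, the average is
$$\frac{4M^2}n\|(G-I)U\|_F^2+s\|G\|_F^2\ \ge\ \sum_{i=1}^n\Big\{\frac{M^2}n(1-G_{ii})^2+sG_{ii}^2\Big\}\ \ge\ \frac{nsM^2}{ns+M^2}.$$
Q.E.D.

## 4. Approximation of size distributions.

For the Poisson upper bound we approximate an arbitrary measure by one with a short description. The measure is cut into pieces of equal mass, and each piece is spread over an interval. Roughly, an interval of length $r$ costs $\log(1/r)$ to describe and causes a normalized squared error $\log(r/\delta)$. The sum does not depend on $r$, which is why a sharp constant is possible.

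Adaptive partitions of this kind go back to Birman and Solomjak (1967). Lifshits (2012) uses related tree approximations for critical Volterra operators.

Let $0<\delta\le1/16$ and $L_\delta=\log(1/\delta)$. For a finite signed measure $\sigma$ on $[0,1]$, put
$$(K^\delta\sigma)(u)=\int_{v>u}(v-u+\delta)^{-1/2}\,d\sigma(v),\qquad\mathcal E_r(\sigma)=\int_{\mathbb R}\sigma((z,z+r])^2\,dz.$$

**Lemma 4.1.** *If $\sigma([0,1])=0$, then*
$$\int_0^1(K^\delta\sigma)^2\le\int_0^\infty\frac{\mathcal E_r(\sigma)}{(r+\delta)^2}\,dr.$$

*Proof.* As $R\to\infty$, the inner product on $[-R,1]$ of the kernels at $v$ and $w$ equals $\log(R/\delta)-\Gamma(|v-w|)+o(1)$, uniformly in $v,w\in[0,1]$. Here
$$\Gamma(r)=\int_0^\infty(z+\delta)^{-1/2}\{(z+\delta)^{-1/2}-(z+\delta+r)^{-1/2}\}\,dz.$$
Since $\sigma$ has mass zero,
$$\int_{\mathbb R}(K^\delta\sigma)^2=-\iint\Gamma(|v-w|)\,d\sigma(v)\,d\sigma(w).$$
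Now $\Gamma(0)=\Gamma'(\infty)=0$, and
$$0\le-\Gamma''(r)\le\tfrac34\int_0^\infty z^{-1/2}(z+\delta+r)^{-5/2}\,dz=(r+\delta)^{-2}.$$
Hence $\Gamma(d)=\int_0^\infty\min(r,d)\{-\Gamma''(r)\}\,dr$. The lemma follows because
$$-\iint\min(r,|v-w|)\,d\sigma\,d\sigma=\iint(r-|v-w|)_+\,d\sigma\,d\sigma=\mathcal E_r(\sigma).$$
Q.E.D.

**Theorem 4.1.** *Let $S=[x',x]\subseteq[0,1]$ have endpoints in $\delta\mathbb Z$. Let $a>0$, and let $N$ be an integer with $1\le N\le1/\delta$. There is a finite family of positive measures $\tilde\nu$ on $S$, each of mass $Na$, with weights $\pi(\tilde\nu)>0$ summing to at most one, that has the following property. For every positive measure $\nu$ of mass $Na$ on $S\cap\delta\mathbb Z$, some member $\tilde\nu$ satisfies, with $\Delta=K^\delta(\nu-\tilde\nu)$,*

$$\log\frac1{\pi(\tilde\nu)}+a^{-2}\int_0^1\Delta^2\le N\log\frac1{N\delta}+C\big(NL_\delta^{1/2}+L_\delta^2\big),\tag{4.1}$$

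$$\int_0^{x'}\Delta^2\le Ca^2L_\delta^3.\tag{4.2}$$

*Proof.* The case $x=x'$ is trivial. Otherwise put $r_j=2^{-j}(x-x')$, and let $j_0$ be the first index with $r_{j_0}<2\delta$. Thus $\delta/2\le r_{j_0+1}<\delta$.

For $0\le j\le j_0$, the *cells* of level $j$ are the intervals
$$S\cap[x'+ir_j,\ x'+(i+2)r_j],\qquad0\le i<2^j.$$
Their lengths lie between $r_j$ and $2r_j$. The cells of level $j_0+1$ are the single points of $S\cap\delta\mathbb Z$. At every level there are $Q_j\le2/r_j$ cells, and the points of $S\cap\delta\mathbb Z$ in any interval of length $r_j$ lie in a single cell.

Run through the levels from $j_0+1$ down to $0$. As long as some cell of the current level carries remaining mass at least $a$, remove from it a piece of mass exactly $a$. The only cell of level $0$ is $S$, so all of $\nu$ is removed.

Let $\nu_j$ be the sum of the $N_j$ pieces removed at level $j$. Form $\tilde\nu_j$ by spreading each of these pieces uniformly over its cell, and put $\tilde\nu=\sum_j\tilde\nu_j$. Note that $\tilde\nu_{j_0+1}=\nu_{j_0+1}$. For $j\le j_0$, the measure left after level $j+1$ is $\nu_0+\dots+\nu_j$, so

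$$(\nu_0+\dots+\nu_j)(A)<a\quad\text{for every interval $A$ of length at most }r_j/2.\tag{4.3}$$

A cell of level $j\le j_0$ therefore yields at most three pieces. Almost every point lies in at most two cells of that level. Consequently $\tilde\nu_j$ has density at most $6a/r_j$, and the distribution function $F_j$ of $\nu_j-\tilde\nu_j$ satisfies

$$|F_j|\le6a\ \text{ a.e.},\qquad\int|F_j|\le2ar_jN_j.\tag{4.4}$$

For $u<x'$, integration by parts gives $|\Delta(u)|\le6a(j_0+1)(x'-u+\delta)^{-1/2}$. This proves (4.2).

We next bound the total error. For each $r>0$, write $\nu-\tilde\nu=\alpha_r+\sum_{j\le j_0}\beta_{jr}$, where
$$\alpha_r=\sum_{j\le j_0,\ r_j\ge2r}\nu_j,\qquad\beta_{jr}=\begin{cases}-\tilde\nu_j,&r_j\ge2r,\\ \nu_j-\tilde\nu_j,&r_j<2r.\end{cases}$$
By (4.3), $\mathcal E_r(\alpha_r)\le ar\,\alpha_r(S)$. Hence

$$\int_0^\infty\frac{\mathcal E_r(\alpha_r)}{(r+\delta)^2}\,dr\le a^2\sum_{j\le j_0}N_j\log\Big(1+\frac{r_j}{2\delta}\Big)\le a^2\sum_{j\le j_0+1}N_j\log\frac{2r_j}\delta.\tag{4.5}$$

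If $r_j\ge2r$, the density bound gives $\mathcal E_r(\beta_{jr})\le6a^2N_jr^2/r_j$. Otherwise (4.4) gives $\mathcal E_r(\beta_{jr})\le4\int F_j^2\le48a^2N_jr_j$. In both cases,
$$\mathcal E_r(\beta_{jr})\le Ca^2rN_j\,\omega_j(r)^2,\qquad\omega_j(r)=\min(r/r_j,\ r_j/r)^{1/2}.$$
We have $\sum_j\omega_j(r)\le C$ and $\int_0^\infty\omega_j(r)\,dr/r=4$. The Minkowski and Cauchy–Schwarz inequalities give $\mathcal E_r(\sum_j\beta_{jr})\le Ca^2r\sum_jN_j\omega_j(r)$. Therefore

$$\int_0^\infty\frac{\mathcal E_r(\sum_j\beta_{jr})}{(r+\delta)^2}\,dr\le Ca^2N.\tag{4.6}$$

Combining Lemma 4.1, (4.5) and (4.6) by Minkowski's inequality,

$$a^{-2}\int_0^1\Delta^2\le\sum_jN_j\log(r_j/\delta)+CNL_\delta^{1/2}.\tag{4.7}$$

It remains to choose the weights. Take as the family all measures $\tilde\nu$ that the construction can produce. Each is described by the vector $(N_j)$ and by a multiset of $N_j$ cells at each level. There are at most $(N+1)^{j_0+2}\le\exp(CL_\delta^2)$ vectors. Give them equal weight, and divide the weight of each equally among its descriptions.

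We have $N_j\le3Q_j$ for $j\le j_0$, and $N_{j_0+1}\le1/\delta$. Thus $Q_j+N_j\le8/r_j$ at every level, and the number of multisets at level $j$ is at most
$$\binom{Q_j+N_j}{N_j}\le\Big(\frac{8e}{r_jN_j}\Big)^{N_j}.$$
Levels with $N_j=0$ are omitted. Since $\sum_jN_j\log(N/N_j)\le N\log(j_0+2)$,
$$\log\frac1{\pi(\tilde\nu)}\le\sum_jN_j\log\frac1{Nr_j}+C\big(NL_\delta^{1/2}+L_\delta^2\big).$$
Adding (4.7) proves (4.1). Q.E.D.

## 5. Application to stereology.

We begin with the lower bound in Theorem 1.2.

*Proof of the lower bound.* Any bounded density $g$ is the almost everywhere limit of uniformly bounded, continuous, strictly positive densities $g_i$. Then $Kg_i\to Kg$ pointwise, and Fatou's lemma gives $\liminf\Phi(g_i)\ge\Phi(g)$. It therefore suffices to obtain the constant $\Phi(g)$ for a continuous, strictly positive density $g$.

Fix such a $g$, together with $\theta\in(1,\sqrt2)$ and $\gamma\in(0,1)$. The function $H=Kg$ is continuous, and it is positive on $[0,1)$. Starting from $x_0=0$, define
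$$a_j=\theta\{H(x_j)/b\}^{1/2},\qquad\int_{x_j}^{x_{j+1}}g=a_j,$$
and stop at the first $x_N\ge1-\gamma$. The masses $a_j$ and the lengths of the blocks $J_j=[x_j,x_{j+1}]$ are of exact order $b^{-1/2}$, uniformly in $j$. By convergence of Riemann sums,

$$N=(1+o(1))\,\theta^{-1}\sqrt b\int_0^{1-\gamma}gH^{-1/2}.\tag{5.1}$$

Let $\delta=(\log b)/b$. In each block choose $V_j$ as in Section 2, independently. Replace $g$ on $J_j$ by mass $a_j$ spread uniformly on $[V_j-\delta,V_j]$, and leave $g$ unchanged on $[x_N,1]$. This gives a random $\mu\in\mathcal M(1)$. Assumption A holds when $\psi_w$ is the Abel transform of the uniform distribution on $[w-\delta,w]$.

Fix $j$, condition on $V_i$ for $i\ne j$, and put $h_0=K\mu-a_j\psi_{V_j}$. We compare $h_0$ with $H$ on $J_j$. Blocks to the left contribute to neither function. Blocks $j$ and $j+1$ contribute $O(b^{-1/4})$ to each, because $V_{j+1}$ lies in the right half of its block. For $i\ge j+2$, moving the mass within $J_i$ changes the value by $O(b^{-1/4}(i-j-1)^{-3/2})$. Hence, uniformly,

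$$h_0=H+O(b^{-1/4}),\qquad a_j\psi_w=O((\log b)^{-1/2})\qquad\text{on }J_j.\tag{5.2}$$

On $[0,x_j]$ we have $h_0\ge\int_{x_N}^1g$, which is bounded away from zero. So Assumption B holds with $T=b$, with $\theta-o(1)$ in place of $\theta$, with fixed $\eta$ and $B$, and with $\zeta\to0$.

For each block, $\log(\ell/\delta)=(\frac12+o(1))\log b$. Theorem 2.1 and (5.1) give

$$E\,D_{[0,x_N]}(K\mu,\hat h)\ge(1-o(1))\frac{N\theta^2\log b}{4b}=(1-o(1))\frac{\theta\log b}{4\sqrt b}\int_0^{1-\gamma}gH^{-1/2}.\tag{5.3}$$

Let $\theta\uparrow\sqrt2$ and $\gamma\downarrow0$. Q.E.D.

Two lemmas are needed for the upper bound. The first is the Poisson form of the bound for averaged Bayes estimators (Barron, 1987; Yang and Barron, 1999). We include the proof because the leading constant matters.

**Lemma 5.1.** *Let $\mathcal F$ be a finite family of functions on $[0,1]$, each bounded away from $0$ and $\infty$, with positive weights $\pi(f)$ summing to at most one. There is an estimator $\hat h$ in Model II such that, for all $h=K\mu$,*
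$$b\,E\,D(h,\hat h)\le\min_{f\in\mathcal F}\{\log(1/\pi(f))+bD(h,f)\}.$$

*Proof.* Give the observed points $u_i$ independent marks $t_i$, uniform on $[0,b]$. The marked points form a Poisson process with intensity $h(u)\,du\,dt$. Put
$$Z_t(f)=\pi(f)\,e^{-t\int f}\prod_{t_i\le t}f(u_i),\qquad Z_t=\sum_fZ_t(f),\qquad h_t=Z_t^{-1}\sum_fZ_t(f)f.$$
At a marked point $(u,t)$, $\log Z_t$ jumps by $\log h_{t-}(u)$. Between jumps its derivative is $-\int h_t$. Since $Z_0\le1$ and $Z_b\ge Z_b(f)$, the compensation formula gives
$$\int_0^bE\int(h\log h_t-h_t)\,du\,dt\ \ge\ E\log Z_b\ \ge\ \log\pi(f)+b\int(h\log f-f).$$
Equivalently, $\int_0^bE\,D(h,h_t)\,dt\le\log(1/\pi(f))+bD(h,f)$. Let $\hat h$ be the average of $b^{-1}\int_0^bh_t\,dt$ over the marks, and use the convexity of $D(h,\cdot)$. Q.E.D.

For $\gamma\in(0,1)$, let $P$ be the least integer with $(1+\gamma)^{-P}\le1/b$, and put $t_p=(1+\gamma)^{p-P}$ for $0\le p\le P$. Given a nonincreasing function $q:[0,1]\to[0,1]$, put $x_p=q(t_p)$ and

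$$c_p=t_0+\sum_{i<p}\gamma t_i\,(x_i-x_{p+1}+\gamma)^{-1/2},\qquad\Sigma(q)=\sum_{p<P}\gamma t_p\,c_p^{-1/2}.\tag{5.4}$$

Since $t_0+\sum_{i<p}\gamma t_i=t_p$,

$$t_p/2\le c_p\le\gamma^{-1/2}t_p.\tag{5.5}$$

**Lemma 5.2.** $\ \limsup_{\gamma\downarrow0}\ \limsup_{b\to\infty}\ \sup_q\Sigma(q)\le\kappa.$

*Proof.* Fix $\eta\in(0,1)$, and suppose $1/b\le\gamma<(\eta^2/12)^2$. The map $q^*(t)=\{q(t)+\eta(1-t)\}/(1+\eta)$ carries Lebesgue measure to a probability density $g\le(1+\eta)/\eta$ on $[0,1]$. Moreover $(Kg)(q^*(t))=(1+\eta)^{1/2}G(t)$, where
$$G(t)=\int_0^t\{q(z)-q(t)+\eta(t-z)\}^{-1/2}\,dz\ \ge\ t/2.$$
Thus $\int_0^1G^{-1/2}=(1+\eta)^{1/4}\Phi(g)\le(1+\eta)^{1/4}\kappa$.

By (5.5), the terms of $\Sigma(q)$ with $t_p<\eta$ or $p=P-1$ total at most $C(\sqrt\eta+\gamma)$. Take any other $p$, and let $t\in[t_{p+1},t_{p+2}]$. For $1\le i<p$ and $z\in[t_{i-1},t_i]$, we have $x_i-x_{p+1}\le q(z)-q(t)$ and $t_i-t_{i-1}\le\gamma t_i$. Hence
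$$c_p\ge\int_{t_0}^{t_{p-1}}\{q(z)-q(t)+\gamma\}^{-1/2}\,dz.$$
If $z\le t-3\gamma/\eta$, then $z\le t_{p-1}$ and $\gamma\le\eta(t-z)$. For larger $z$, and for $z<t_0$, bound the integrand of $G$ by $\{\eta(t-z)\}^{-1/2}$. Since $t_0\le\gamma$ and $G(t)\ge\eta/2$, this gives
$$c_p\ge G(t)-6\sqrt\gamma/\eta\ge(1-12\sqrt\gamma/\eta^2)\,G(t).$$
Finally $\gamma t_p\le t_{p+2}-t_{p+1}$, so
$$\Sigma(q)\le(1-12\sqrt\gamma/\eta^2)^{-1/2}(1+\eta)^{1/4}\kappa+C(\sqrt\eta+\gamma).$$
Let $\gamma\downarrow0$ and then $\eta\downarrow0$. Q.E.D.

*Proof of the upper bound in Theorem 1.2.* Fix $\gamma$. The constants in the $O$ terms below may depend on $\gamma$, but not on $\mu$. Let $\delta=1/(b\log^2b)$, with $b$ so large that $\delta\le\min(\gamma,1/16)$ and $1/b\le\sqrt\delta$. Adding mass at $0$ does not change $h=K\mu$, so we may assume that $\mu$ has mass one.

Round each point down to $\delta\mathbb Z$. Let $q$ be a nonincreasing map into $\delta\mathbb Z\cap[0,1]$ that carries Lebesgue measure to the rounded measure, and use the notation (5.4). For $p<P$, let $\nu_p$ be the image under $q$ of Lebesgue measure on $[t_p,t_{p+1}]$. It has mass $\gamma t_p$ and is supported in $S_p=[x_{p+1},x_p]$. Put
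$$h_1=t_0\mathbf 1_{[0,x_0)}+\sum_{p<P}K^\delta\nu_p,\qquad h_2=h-h_1.$$

We first show that $h_2$ is negligible. If $v$ is rounded to $v^-$, then $k_v$ dominates the kernel of $K^\delta$ at $v^-$, and their integrals differ by at most $2\sqrt\delta$. The top mass $t_0$ of $\mu$ lies in $[x_0,1]$, and for such $v$ we have $k_v\ge\mathbf 1_{[0,x_0)}$. Thus $h_2\ge0$ and $\int h_2\le2\sqrt\delta+2t_0\le4\sqrt\delta$. Also $\int h_2^{3/2}\le\sup_v\int k_v^{3/2}\le4$. The inequality $z\log(z/\sqrt\delta)\le\frac32L_\delta z+2\sqrt\delta\,z^{3/2}$ now yields

$$D(h_2,\sqrt\delta)\le C\sqrt\delta\,L_\delta=O(b^{-1/2}).\tag{5.6}$$

To approximate $h_1$, set
$$N_p=\big\lceil\gamma t_p\{b/(2c_p)\}^{1/2}\big\rceil,\qquad a_p=\gamma t_p/N_p.$$
Then $a_p^2\le2c_p/b$ and $N_p\le(bt_p)^{1/2}+1\le1/\delta$. Since $P=O(\log b)$ and the $t_p$ are geometric,

$$\sum_pN_p=O(b^{1/2}),\qquad\sum_pN_p^{1/2}=O(b^{1/4}).\tag{5.7}$$

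Apply Theorem 4.1 to $\nu_p$, with $S_p$, $N_p$ and $a_p$, to obtain $\tilde\nu_p$ and $\Delta_p$. Let
$$\tilde h_1=t_0\mathbf 1_{[0,x_0)}+\sum_pK^\delta\tilde\nu_p,\qquad f=\tilde h_1+\sqrt\delta.$$

The sequence $(x_p)$ determines all the $S_p$, $N_p$ and $a_p$. It takes at most $(2/\delta)^{P+1}=\exp O(\log^2b)$ values. Give these equal weight, and multiply by the weights of Theorem 4.1. This places $f$ in a finite weighted family that does not depend on $\mu$ and satisfies the conditions of Lemma 5.1.

The divergence $D$ is jointly convex and homogeneous, and so it is subadditive. Hence

$$D(h,f)\le D(h_1,\tilde h_1)+D(h_2,\sqrt\delta).\tag{5.8}$$

Both $h_1$ and $\tilde h_1$ vanish on $[x_0,1]$. For $i<p$, the measures $\nu_i$ and $\tilde\nu_i$ have mass $\gamma t_i$ and lie in $[x_p,x_i]$. Therefore $\min(h_1,\tilde h_1)$ is at least $c_p$ on $[x_{p+1},x_p)$, and at least $t_p/2$ on $[0,x_p)$. By Taylor's theorem,
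$$D(h_1,\tilde h_1)\le\frac12\int_0^{x_0}\frac{(\sum_p\Delta_p)^2}{\min(h_1,\tilde h_1)}.$$

The function $\Delta_p$ vanishes on $[x_p,1]$. Split it into its parts on $[x_{p+1},x_p)$ and on $[0,x_{p+1})$. The first parts have disjoint supports, so Minkowski's inequality gives
$$\{bD(h_1,\tilde h_1)\}^{1/2}\le\Big\{\sum_pa_p^{-2}\int_0^1\Delta_p^2\Big\}^{1/2}+\sum_p\Big\{\frac b{t_p}\int_0^{x_{p+1}}\Delta_p^2\Big\}^{1/2}.$$
By (4.2) and (5.5), the last sum is $O(\log^{5/2}b)$. By (4.1) and (5.7), the first term is $O(b^{1/4}\log^{1/2}b)$. Square this inequality and use (4.1), (5.6), (5.7) and (5.8) to obtain

$$\log\frac1{\pi(f)}+bD(h,f)\le\sum_pN_p\log\frac1{N_p\delta}+O\big((b\log b)^{1/2}\big).\tag{5.9}$$

Now
$$\log\frac1{N_p\delta}=\tfrac12\log b+2\log\log b+\log\frac{\sqrt b}{N_p},$$
and (5.7) gives
$$\sum_pN_p\log\frac{\sqrt b}{N_p}\le2b^{1/4}\sum_pN_p^{1/2}=O(b^{1/2}).$$
Also $\sum_pN_p\le(b/2)^{1/2}\,\Sigma(q)+P$. By Lemma 5.1 and (5.9),
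$$E\,D(K\mu,\hat h)\le\Sigma(q)\frac{\log b}{\sqrt{8b}}+O\Big(\Big(\frac{\log b}b\Big)^{1/2}\Big)$$
uniformly in $\mu\in\mathcal M(1)$. Let $b\to\infty$ and then $\gamma\downarrow0$, and apply Lemma 5.2. Q.E.D.

*Proof of Corollary 1.3.* The upper bound holds because $\int(\hat h^{1/2}-h^{1/2})^2\le D(h,\hat h)$.

For the lower bound, use the prior that led to (5.3). By (5.2), there are nonrandom $\zeta_b\to0$ such that every $K\mu$ under this prior lies between $(1-\zeta_b)H$ and $(1+\zeta_b)H$ on $[0,x_N]$. Truncating $\hat h$ to this band does not increase its Hellinger loss on $[0,x_N]$. After truncation, that loss equals $(\frac12+o(1))D_{[0,x_N]}(K\mu,\hat h)$, uniformly. Now apply (5.3). Q.E.D.

The estimator in Lemma 5.1 serves to identify the minimax risk, and is not proposed for computation. We have not determined whether a maximum likelihood estimator based on a histogram attains (1.4), as least squares attains (1.2). We have also not found a closed form for $\kappa$, or the exact constant in Corollary 1.3.
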